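# Operator Fitting Without Spurious Solutions for Reversible Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of a stochastic differential equation observed at a fixed lag are usually found by local search, with no guarantee that the search ends near the true value. We remove this difficulty for reversible equations whose generator is affine in the parameters, at every lag and in every dimension. In this class both the likelihood and the distance between Koopman matrices can have spurious local optima. We replace them by an explicit estimating function whose mean points towards the true parameter from everywhere in the parameter set. This property follows from a new inequality between two reversible semigroups. For smooth periodic models, the estimating equation eventually has exactly one root, and a simple iteration finds it from any starting point. For well-conditioned models we obtain the parametric rate with time and sample size polynomial in the dimension and the number of parameters, without sparsity, a convex potential or a short lag. For uniformly elliptic families with a common invariant measure, the Koopman operator can be fitted to any fixed accuracy in polynomial time with no identifiability assumption.

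## 1 Introduction

Stochastic differential equations (SDEs) are specified by a drift and a diffusion matrix, which describe the motion over infinitesimal times. Measurements are usually separated by a fixed lag. Even when the coefficients depend linearly on the unknown parameters, the law of the data depends on them through an operator exponential. Estimation therefore becomes a nonlinear search problem.

Riseth and Taylor-King [19] proposed to carry out this search on the Koopman operator. They compute the extended dynamic mode decomposition (EDMD) matrix [21] of the data and minimise its Frobenius distance to the exponential of a Galerkin matrix of the generator. Their justification assumes that the basis functions span an invariant subspace; a finite basis otherwise causes a bias, as also discussed in [6]. They start the search at the true parameter and report that the objective appeared convex in their experiments. They close by calling for convergence rates and for work in high dimension.

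The question of whether the search can be made to succeed is not particular to their method.

- Likelihood methods [1, 7] optimise a function that is in general not concave.
- Martingale estimating functions [4, 15] have a consistent root under mild conditions, but the absence of other roots is a hypothesis of the general theory [12].
- The moment conditions of Hansen and Scheinkman [9] are linear in the generator. They are also homogeneous, so they cannot determine its time scale.
- Spectral methods [5, 8] lead to linear or convex problems. They first estimate eigenfunctions of the unknown operator on a basis that resolves the state space, whose size is in general exponential in the dimension.

Injectivity, stability and posterior consistency at a fixed lag are known for a scalar diffusivity in fixed dimension [2, 18]. The high-dimensional theory that we know of assumes sparsity together with continuous or frequent observation [3, 22].

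Our method lets the basis functions move with the current guess $\theta$. Write $\mathcal L_\theta$ and $\mathcal K_\theta$ for its generator and Koopman operator, and $\mathcal L_*$ and $\mathcal K_*$ for the true ones. From a function $f$ we form the differences $v_n=(I-\mathcal K_\theta)^nf$. Our main inequality (Theorem 2.2) is

$$
2\sum_{n\ge0}\big\langle(\mathcal L_*-\mathcal L_\theta)v_n,\,(\mathcal K_*-\mathcal K_\theta)v_n\big\rangle\ \ge\ \|(\mathcal L_*-\mathcal L_\theta)f\|_*^2+\sum_{n\ge0}\|(\mathcal K_*-\mathcal K_\theta)v_n\|^2,
$$

where $\|\cdot\|_*$ is a negative Sobolev norm. The two diffusions need not be close, and their invariant measures may differ. If the generator is affine in the parameters, the left side is the scalar product of $\theta^*-\theta$ with a vector that can be estimated from snapshot pairs. Following that vector leads to the true parameter $\theta^*$.

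We deduce a polynomial-time estimator with the parametric rate (Theorem 2.9), a unique and globally attracting root (Corollary 3.1), and a polynomial-time approximation scheme for operator fitting (Theorem 4.1). For example, all entries of a dense mobility matrix can be learned in polynomial time in a nonconvex potential (Corollary 3.2). We know of no earlier guarantees of this generality at an arbitrary fixed lag.

The idea of replacing nonconvex least squares by a monotone vector field comes from generalised linear models [13, 14]. For symmetric matrices, the relevant monotonicity is the classical inequality $\operatorname{tr}[(X-Y)(e^X-e^Y)]\ge0$. A trace involves every mode of the system, and the inequality is false in general for the quadratic form of a single vector. Our contribution is to show that one sequence of differences can replace the trace. Harrach [10] obtains global solvers for elliptic coefficient problems from matrix monotonicity and convexity, two properties that the exponential lacks.

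Section 2 contains the inequality and the algorithm. Section 3 treats two classes of examples, Section 4 gives variations, and Section 5 discusses limitations.

## 2 Markov operators of reversible SDEs

Let $\mathcal M$ be $\mathbb R^d$ or the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We consider

$$
\mathrm dX_s=b_\theta(X_s)\,\mathrm ds+\sqrt{2a_\theta(X_s)}\,\mathrm dW_s, \tag{2.1}
$$

with generator

$$
\mathcal L_\theta=\mathcal L_0+\sum_{i=1}^p\theta_i\mathcal L_i,\qquad \mathcal L_i=\operatorname{tr}(a_i\nabla^2)+b_i\cdot\nabla .
$$

The symmetric matrices $a_i$ are bounded. All coefficients are smooth, with bounded derivatives of every positive order. The parameter set $\Theta\subset\mathbb R^p$ is compact and convex. For every $\theta\in\Theta$ we assume that $a_\theta\succeq\alpha I$, where $\alpha>0$, and that (2.1) is reversible with respect to a probability measure $\mu_\theta$ with all moments finite. By ellipticity, $\mu_\theta$ has a smooth positive density.

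Typical families are scalar ergodic diffusions on the line, gradient systems with unknown potential and temperature, and systems with a given equilibrium and an unknown diffusion matrix.

We measure time in units of the sampling lag. This multiplies the generator by the lag and is no restriction, since the generator is never assumed to be small.

### 2.1 The Koopman operator

The Koopman operator is $\mathcal K_\theta^su(x)=\mathbb E[u(X_s)\mid X_0=x]$, and we put $\mathcal K_\theta=\mathcal K_\theta^1$. Let $\mathcal S$ be the space of smooth functions whose derivatives of all orders grow at most polynomially.

We use the following standard facts. The semigroup preserves $\mathcal S$, with bounds locally uniform in $s$, and solves the backward equation there [16]. On $L^2(\mu_\theta)$ it equals $e^{-sH_\theta}$, where $H_\theta\succeq0$ is self-adjoint, agrees with $-\mathcal L_\theta$ on $\mathcal S$, and has $C_c^\infty$ as a core. Define

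$$
\|u\|_\theta^2=\int u\,(I+H_\theta)u\,\mathrm d\mu_\theta=\int(u^2+\nabla u\cdot a_\theta\nabla u)\,\mathrm d\mu_\theta .
$$

A star marks objects belonging to the true parameter $\theta^*\in\Theta$. We write $\mu=\mu_{\theta^*}$. Inner products and norms of functions without a subscript are those of $L^2(\mu)$, and $|\cdot|$ is the Euclidean norm. Set

$$
\|w\|_*^2=\int_0^1\langle w,\mathcal K_*^sw\rangle\,\mathrm ds,\qquad
\|w\|_{-1}=\langle w,(I+H_*)^{-1}w\rangle^{1/2}=\sup_{0\ne u\in C_c^\infty}\frac{\langle w,u\rangle}{\|u\|_{\theta^*}} . \tag{2.2}
$$

The supremum is unchanged if it is taken over $\mathcal S$. Since $(1-e^{-\lambda})/\lambda$ lies between $1/(1+\lambda)$ and $2/(1+\lambda)$,

$$
\|w\|_{-1}\le\|w\|_*\le\sqrt2\,\|w\|_{-1}. \tag{2.3}
$$

The data are snapshot pairs $(x_j,y_j)$, $j=1,\dots,T$, where $y_j$ is the state one time unit after $x_j$. A pair is *stationary* if $x_j$ has law $\mu$. As in [19], we consider both independent pairs and a single trajectory.

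### 2.2 Spurious minima

We first show that minimising a distance can fail even with unlimited data and an invariant basis. Consider the planar Ornstein–Uhlenbeck process

$$
\mathrm dX_s=-\Gamma X_s\,\mathrm ds+\sqrt{2\Gamma}\,\mathrm dW_s,\qquad \Gamma\succeq I .
$$

It is reversible with respect to $\mathcal N(0,I)$. The coordinate functions span an invariant subspace with Koopman matrix $A=e^{-\Gamma}$, and the transition law is $\mathcal N(Ax,I-A^2)$.

**Proposition 2.1.** *Let $\Delta(A',A)$ be continuous on pairs of symmetric matrices with spectra in $[0,e^{-1}]$, zero when $A=A'$, and positive otherwise. There is an affine family $\Gamma_\theta$, $\theta\in[0,1]$, for which $\theta\mapsto\Delta(e^{-\Gamma_0},e^{-\Gamma_\theta})$ has a local minimum on $[0,1]$ that is not global.*

*Proof.* Take unit vectors $u_0\ne\pm u_1$ and put $A_i=e^{-1}(I-u_iu_i^\intercal)$. Choose $u_1$ so close to $u_0$ that $\Delta(A_0,A_1)<\Delta(A_0,0)$. Let

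$$
\Gamma_\theta=I+R\{(1-\theta)u_0u_0^\intercal+\theta u_1u_1^\intercal\}.
$$

As $R\to\infty$, we have $e^{-\Gamma_0}\to A_0$, $e^{-\Gamma_1}\to A_1$ and $e^{-\Gamma_{1/2}}\to0$. For large $R$ the objective is therefore smaller at $1$ than at $1/2$. Its minimum over $[1/2,1]$ is then attained in $(1/2,1]$. It is positive because the exponential is injective on symmetric matrices. ∎

The proposition covers the Frobenius and operator norm objectives of [19]. It also covers the expected log-likelihood, by taking $\Delta$ to be the Kullback–Leibler divergence between the laws of a stationary pair.

### 2.3 Connection between generator and Koopman errors

**Theorem 2.2.** *Let $\theta\in\Theta$ and $f\in\mathcal S$. Put*

$$
\mathcal D=\mathcal L_*-\mathcal L_\theta,\qquad \mathcal R=\mathcal K_*-\mathcal K_\theta,\qquad v_n=(I-\mathcal K_\theta)^nf .
$$

*If $\sum_n\|\mathcal Dv_n\|_*^2<\infty$, then*

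$$
2\sum_{n\ge0}\langle\mathcal Dv_n,\mathcal Rv_n\rangle\ \ge\ \|\mathcal Df\|_*^2+\sum_{n\ge0}\|\mathcal Rv_n\|^2 . \tag{2.4}
$$

*Moreover, for every $m\ge0$,*

$$
\sum_{n\ge m}|\langle\mathcal Dv_n,\mathcal Rv_n\rangle|\le2\sum_{n\ge m}\|\mathcal Dv_n\|_*^2 . \tag{2.5}
$$

*Proof.* For $0<s<1$ and $0\le x\le1$, the binomial series gives

$$
x^s=\sum_{j\ge1}c_j(s)\{1-(1-x)^j\},\qquad c_j(s)=\frac{s}{j!}\prod_{i=1}^{j-1}(i-s).
$$

The $c_j(s)$ are positive and sum to one, so the convergence is uniform in $x$. On $L^2(\mu_\theta)$ the operator $\mathcal K_\theta$ is self-adjoint, has spectrum in $[0,1]$, and has $s$th power $\mathcal K_\theta^s$. Hence

$$
\mathcal K_\theta^sv_n=\sum_{j\ge1}c_j(s)(v_n-v_{n+j})\qquad\text{in }L^2(\mu_\theta). \tag{2.6}
$$

We may apply $\mathcal K_*^{(1-s)/2}\mathcal D$ to this series term by term. Indeed, after applying $\mathcal D$, the partial sums converge as distributions to $\mathcal D\mathcal K_\theta^sv_n$. They are Cauchy in $\|\cdot\|_{-1}$, because the norms $\|\mathcal Dv_{n+j}\|_{-1}$ are bounded. The supremum formula in (2.2) then shows that they converge to the same limit in that norm. Finally, $\mathcal K_*^{(1-s)/2}$ is bounded from $\|\cdot\|_{-1}$ to $L^2(\mu)$.

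Put $z_n(s)=\mathcal K_*^{(1-s)/2}\mathcal Dv_n$, so that

$$
\int_0^1\|z_n(s)\|^2\,\mathrm ds=\|\mathcal Dv_n\|_*^2 .
$$

Differentiating $\mathcal K_*^{1-s}\mathcal K_\theta^sv_n$ in $s$ gives Duhamel's formula, $\mathcal Rv_n=\int_0^1\mathcal K_*^{1-s}\mathcal D\mathcal K_\theta^sv_n\,\mathrm ds$. By (2.6),

$$
\mathcal Rv_n=\int_0^1\sum_{j\ge1}c_j(s)\,\mathcal K_*^{(1-s)/2}(z_n-z_{n+j})\,\mathrm ds . \tag{2.7}
$$

Since the true semigroup is self-adjoint on $L^2(\mu)$,

$$
\langle\mathcal Dv_n,\mathcal Rv_n\rangle=\int_0^1\sum_{j\ge1}c_j(s)\langle z_n,z_n-z_{n+j}\rangle\,\mathrm ds . \tag{2.8}
$$

The bound $|\langle z_n,z_n-z_{n+j}\rangle|\le\frac32\|z_n\|^2+\frac12\|z_{n+j}\|^2$ proves (2.5). It also allows us to sum (2.8) over $n$ under the integral.

For almost every $s$ the sequence $(z_n)$ is square summable. For each $j\ge1$, telescoping then gives

$$
\begin{aligned}
2\sum_{n\ge0}\langle z_n,z_n-z_{n+j}\rangle
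&=\sum_{n\ge0}\big(\|z_n\|^2-\|z_{n+j}\|^2+\|z_n-z_{n+j}\|^2\big)\\
&\ge\|z_0\|^2+\sum_{n\ge0}\|z_n-z_{n+j}\|^2 .
\end{aligned}
$$

Average this over $(s,j)$ with the probability weights $c_j(s)\,\mathrm ds$. The first term on the right becomes $\|\mathcal Df\|_*^2$. By (2.7), Jensen's inequality and the contractivity of the semigroup, the average of $\|z_n-z_{n+j}\|^2$ is at least $\|\mathcal Rv_n\|^2$. ∎

*Remark.* The parametrisation was not used. The theorem holds for any two reversible diffusions with the regularity assumed above.

### 2.4 Parameter estimation using a finite dictionary

To obtain a finite and computable sum, we filter out the fastest modes of $f$. For integers $r\ge27$ and $q\ge1$, put $m=rq$ and

$$
\chi(x)=\sum_{j=q}^m\binom mjx^j(1-x)^{m-j}.
$$

**Lemma 2.3.** *For $\lambda\ge0$ and $x=e^{-\lambda}$,*

$$
\frac{(1-\chi(x))^2}{1+\lambda}\le\frac2{\log r},\qquad \sum_{n\ge m}\chi(x)^2(1-x)^{2n}\le r2^{-q}.
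$$

*Proof.* We have $\chi(x)=\mathbb P(Z\ge q)$, where $Z$ is binomial with parameters $m$ and $x$.

The first bound is immediate if $\lambda>\frac12\log r$. Otherwise $rx\ge\sqrt r\ge2$, so $q\le mx/2$. Chebyshev's inequality gives $1-\chi(x)\le4/(mx)\le4/\sqrt r$, and $16/r\le2/\log r$.

For the second bound, Markov's inequality gives $\chi(x)\le rx$, and a union bound gives $\chi(x)\le\binom mqx^q\le(erx)^q$. The sum is therefore at most

$$
\chi(x)^2e^{-2mx}/x\le r\,(erx\,e^{-2rx})^q\le r2^{-q}.\qquad∎
$$

**Definition 2.4.** Fix basis functions $\boldsymbol\psi=(\psi_1,\dots,\psi_N)^\intercal$ in $\mathcal S$. The *dictionary at $\theta$* consists of

$$
v_{l,n}=(I-\mathcal K_\theta)^n\chi(\mathcal K_\theta)\psi_l,\qquad 1\le l\le N,\quad 0\le n<m .
$$

The *estimating function* $G=(G_1,\dots,G_p)$ is

$$
G_i(\theta;x,y)=\sum_{l=1}^N\sum_{n=0}^{m-1}\mathcal L_iv_{l,n}(x)\,\{v_{l,n}(y)-\mathcal K_\theta v_{l,n}(x)\}. \tag{2.9}
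$$

Its mean over a stationary pair is denoted by $g(\theta)$.

At $\theta^*$, the function $G$ has conditional mean zero given $x$. It is thus a martingale estimating function in the sense of [4], and neither the filter nor the truncation introduces a bias. The residuals in braces are those of the constrained EDMD problem in [19], with the exact Koopman operator in place of its Galerkin approximation.

Since $g(\theta)\cdot(\theta^*-\theta)=\sum_l\sum_{n<m}\langle\mathcal Dv_{l,n},\mathcal Rv_{l,n}\rangle$, Theorem 2.2 gives

$$
2g(\theta)\cdot(\theta^*-\theta)\ge\sum_{l=1}^N\Big(\|\mathcal Dv_{l,0}\|_*^2+\|\mathcal Rv_{l,0}\|^2-4\sum_{n\ge m}\|\mathcal Dv_{l,n}\|_*^2\Big). \tag{2.10}
$$

Here $v_{l,n}$ is defined by the same formula for $n\ge m$. By Lemma 2.3 and the spectral theorem,

$$
\sum_{n\ge m}\|v_{l,n}\|_\theta^2\le r2^{-q}\|\psi_l\|_\theta^2 . \tag{2.11}
$$

Write $\mathcal D_\xi=\sum_{i\ge1}\xi_i\mathcal L_i$ for $\xi\in\mathbb R^p$.

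**Assumption 2.5.** There are a constant $\Lambda\ge1$, a norm $\|\cdot\|$ on $\mathbb R^p$, and a subset $\mathcal C$ of the Euclidean unit ball of $\mathbb R^N$ containing the coordinate vectors, such that for all $\theta\in\Theta$ and $\xi\in\mathbb R^p$:

- (a) $\|\mathcal D_\xi u\|_*\le\Lambda\|\xi\|\,\|u\|_\theta$ for all $u\in\mathcal S$;
- (b) $\|(I-\mathcal L_\theta)c^\intercal\boldsymbol\psi\|_{L^2(\mu_\theta)}\le\Lambda$ for all $c\in\mathcal C$;
- (c) $\sup_{c\in\mathcal C}\|\mathcal D_\xi\,c^\intercal\boldsymbol\psi\|_*\ge\|\xi\|/\Lambda$.

Condition (a) is an ellipticity bound, and (b) asks for smooth basis functions. Condition (c) says that the action of the generator on the basis determines the parameters. In view of (2.3), all three conditions concern generators only. No invariance, exact or approximate, is required of the basis.

**Theorem 2.6.** *Let Assumption 2.5 hold. Take $r=\lceil e^{8\Lambda^6}\rceil$, and let $q$ be the least integer with $2^q\ge32Nr\Lambda^6$. Then*

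$$
g(\theta)\cdot(\theta^*-\theta)\ge\frac{\|\theta^*-\theta\|^2}{16\Lambda^2}\qquad\text{for every }\theta\in\Theta. \tag{2.12}
$$

*Proof.* Put $\xi=\theta^*-\theta$, so that $\mathcal D=\mathcal D_\xi$. For $c\in\mathcal C$, condition (b) and Lemma 2.3 give

$$
\|(I-\chi(\mathcal K_\theta))c^\intercal\boldsymbol\psi\|_\theta^2\le\frac{2\Lambda^2}{\log r}\le\frac1{4\Lambda^4}.
$$

By the Cauchy–Schwarz inequality, followed by (c) and (a),

$$
\Big(\sum_l\|\mathcal Dv_{l,0}\|_*^2\Big)^{1/2}\ge\sup_{c\in\mathcal C}\|\mathcal D\chi(\mathcal K_\theta)c^\intercal\boldsymbol\psi\|_*\ge\frac{\|\xi\|}{\Lambda}-\frac{\|\xi\|}{2\Lambda}.
$$

Condition (b) also implies $\|\psi_l\|_\theta\le\Lambda$. Hence (a) and (2.11) give

$$
4\sum_l\sum_{n\ge m}\|\mathcal Dv_{l,n}\|_*^2\le4N\Lambda^4r2^{-q}\|\xi\|^2\le\frac{\|\xi\|^2}{8\Lambda^2}.
$$

Substituting both bounds in (2.10) proves the result. ∎

*Remark.* The theorem exhibits a convex problem behind the estimation problem. The usual gap function of a variational inequality,

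$$
\Phi(\theta')=\sup_{\theta\in\Theta}g(\theta)\cdot(\theta-\theta'),
$$

is convex and vanishes at $\theta^*$. Choosing $\theta=(\theta'+\theta^*)/2$ shows that $\Phi(\theta')\ge\|\theta'-\theta^*\|^2/(64\Lambda^2)$ on $\Theta$.

### 2.5 Proposed algorithm

Let $\Pi_\Theta$ be the Euclidean projection onto $\Theta$.

> **Algorithm 1** (monotone operator fitting)
>
> **Require:** pairs $(x_j,y_j)$, basis $\boldsymbol\psi$, integers $r,q$, step sizes $\eta_j$, and any $\theta^{(1)}\in\Theta$.
>
> For $j=1,\dots,T$:
> 1. Simulate (2.1) with parameter $\theta^{(j)}$ to obtain an estimate $\hat G_j$ of $G(\theta^{(j)};x_j,y_j)$ with mean squared error at most $1/j$.
> 2. Set $\theta^{(j+1)}=\Pi_\Theta(\theta^{(j)}+\eta_j\hat G_j)$.
>
> **Return** $\theta^{(T+1)}$.

All simulations start at or near data points, so the algorithm never has to sample an invariant measure. We count as one operation each arithmetic step, square root, Gaussian draw, evaluation of a coefficient or basis function, and projection onto $\Theta$.

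The next assumption collects the quantities on which the cost may depend polynomially. Put $\omega(x)=(1+|x|^2)^{1/2}$ on $\mathbb R^d$, and $\omega=1$ on $\mathbb T^d$.

**Assumption 2.7.** The number $B\ge2$ is an upper bound for:

- $d$, $p$, $N$, $1/\alpha$, $\sup_\Theta|\theta|$ and $\int\omega^{18}\,\mathrm d\mu$;
- $|b_i(0)|$, $|\psi_l(0)|$ and the absolute values of the entries of $a_i$;
- the absolute values of all partial derivatives of $a_i$, $b_i$ and $\psi_l$ of orders one to four.

If $\mathcal M=\mathbb R^d$, we also require $x\cdot b_\theta(x)\le\Lambda|x|^2+B$ for all $x$ and all $\theta\in\Theta$, with $\Lambda\ge1$.

**Lemma 2.8.** *Let Assumption 2.7 hold and suppose that $m\le C_0\log B$. There is $C=C(\Lambda,C_0)$ with the following property. For every $\theta\in\Theta$ and a stationary pair, $\mathbb E|G|^2\le B^C$. For $0<\delta\le1$, an estimate with $\mathbb E|\hat G-G|^2\le\delta$ can be computed in $(B/\delta)^C$ operations.*

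*Proof.* We write $Q$ for quantities of the form $B^{C(\Lambda,C_0)}$, which may change from line to line.

*Moments.* Assumption 2.7 gives $\mathcal L_\theta\omega^4\le5\Lambda\omega^4+Q$. Since $e^{10\Lambda m}\le Q$, Gronwall's inequality yields

$$
\mathcal K_\theta^s\omega^4\le Q\omega^4,\qquad 0\le s\le2m. \tag{2.13}
$$

One Euler step of length $h\le1$ from $x$ has expected $\omega^4$ at most $(1+5\Lambda h+Qh^2)\omega(x)^4+Qh$. Thus the Euler scheme also satisfies (2.13) when $h\le1/Q$.

*Derivatives.* We use Bernstein's method. Let $u(s,\cdot)=\mathcal K_\theta^s\psi_l$ and $F_k=|\nabla^ku|^2$. Differentiating the backward equation $k$ times gives, for $0\le k\le4$,

$$
(\partial_s-\mathcal L_\theta)F_k\le-\alpha F_{k+1}+Q\sum_{i=1}^kF_i .
$$

Indeed, the diffusion contributes at most $-2\alpha F_{k+1}$. The differentiated coefficients contribute nothing when $k=0$. Otherwise they contribute at most $QF_k^{1/2}\sum_{i=1}^{k+1}F_i^{1/2}$, to which we apply Young's inequality.

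With $R=1+4Q/\alpha$, the function $F=\sum_{k=0}^4R^{-k}F_k$ satisfies $(\partial_s-\mathcal L_\theta)F\le0$. Itô's formula gives $F(s,\cdot)\le\mathcal K_\theta^sF(0,\cdot)$. By (2.13),

$$
|\nabla^ku(s,x)|\le Q\omega(x),\qquad 0\le k\le4,\quad 0\le s\le2m. \tag{2.14}
$$

Each $v_{l,n}$ and $\mathcal K_\theta v_{l,n}$ in (2.9) is an explicit linear combination of $u(0,\cdot),\dots,u(2m,\cdot)$. The absolute values of its coefficients sum to at most $6^m\le Q$. With $\bar\omega=\omega(x)+\omega(y)$, it follows that $|G|\le Q\bar\omega^3$. This proves the first claim.

*Simulation.* Let $1/h$ be an integer, with $h\le1/Q$. By Taylor's formula and (2.14), applying one Euler step to $u(s,\cdot)$ gives $u+h\mathcal L_\theta u$ up to an error $Qh^{3/2}\omega^4$. The same is true of one exact step. Telescoping over the steps as in [20], and using the Euler moment bound, gives a weak error of at most $Qh^{1/2}\omega(x)^4$. The average of $1/h$ independent paths has root mean squared error of the same order.

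Finite differences with spacing $h^{1/6}$ then estimate the first two derivatives of $u$ with root mean squared error $Qh^{1/6}\omega(x)^4$. Use independent paths for the two factors in each term of (2.9). Conditionally on the pair, the resulting $\hat G$ has root mean squared error at most $Qh^{1/6}\bar\omega^9$. Hence $\mathbb E|\hat G-G|^2\le Qh^{1/3}$. The cost is $Qh^{-2}$, and it suffices to take $1/h=\lceil(Q/\delta)^3\rceil$. ∎

**Theorem 2.9.** *Let Assumptions 2.5 and 2.7 hold, with $|\xi|\le B\|\xi\|$ for all $\xi$. Let the pairs be independent and stationary. Choose $r,q$ as in Theorem 2.6, and put*

$$
\gamma=\frac1{16\Lambda^2B^2},\qquad \eta_j=\frac2{\gamma(j+1)}.
$$

*There is a constant $C$, depending only on $\Lambda$, such that from every starting point Algorithm 1 uses at most $(BT)^C$ operations and satisfies*

$$
\mathbb E|\theta^{(T+1)}-\theta^*|^2\le\frac{B^C}{T}.
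$$

*Proof.* Since $N\le B$, we have $m\le C_0(\Lambda)\log B$. Lemma 2.8 gives the operation count and a bound $\mathbb E|\hat G_j|^2\le\sigma^2$, where $\sigma^2$ is a power of $B$ with exponent depending only on $\Lambda$.

The rest is the usual analysis of stochastic approximation [17]. Let $e_j=\mathbb E|\theta^{(j)}-\theta^*|^2$. The projection is nonexpansive, and the $j$th pair is independent of $\theta^{(j)}$. Therefore

$$
e_{j+1}\le e_j-2\eta_j\,\mathbb E\big[g(\theta^{(j)})\cdot(\theta^*-\theta^{(j)})\big]+2\eta_j\sqrt{e_j/j}+\eta_j^2\sigma^2 . \tag{2.15}
$$

By Theorem 2.6, the expectation is at least $\gamma e_j$. Also $2\sqrt{e_j/j}\le\gamma e_j+1/(\gamma j)$. Multiplying by $j(j+1)$ gives

$$
j(j+1)e_{j+1}\le(j-1)j\,e_j+(2+4\sigma^2)/\gamma^2 .
$$

Summing over $j$ yields $e_{T+1}\le(2+4\sigma^2)/(\gamma^2(T+1))$. ∎

## 3 Examples

### 3.1 Smooth periodic models

On the torus, Assumption 2.5 holds whenever the parametrisation is not redundant. Let $\boldsymbol\psi$ consist of the functions $\sin x_i$ and $\cos x_i$ and their pairwise products. We take the data from a single trajectory with any initial state, and put

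$$
g_T(\theta)=\frac1T\sum_{j=1}^TG(\theta;x_j,y_j).
$$

**Corollary 3.1.** *Let $\mathcal M=\mathbb T^d$ and let $\mathcal L_1,\dots,\mathcal L_p$ be linearly independent. There are $r,q$ and $\eta>0$, depending only on the model, such that the following holds for every $\theta^*$ in the interior of $\Theta$.*

*Almost surely, for all large $T$, the equation $g_T(\theta)=0$ has exactly one solution $\hat\theta_T$ in $\Theta$. The iteration $\theta\mapsto\Pi_\Theta(\theta+\eta g_T(\theta))$ converges to it geometrically from every starting point. Moreover,*

$$
\sqrt T(\hat\theta_T-\theta^*)\Rightarrow\mathcal N\big(0,J^{-1}V(J^{-1})^\intercal\big),
$$

*where $J=-\partial_\theta g(\theta^*)$ and $V$ is the covariance matrix of $G(\theta^*;x,y)$ for a stationary pair.*

*Proof.* We first verify Assumption 2.5 for the Euclidean norm. By reversibility, the density $\rho_\theta$ of $\mu_\theta$ satisfies

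$$
\nabla\log\rho_\theta=a_\theta^{-1}(b_\theta-\operatorname{div}a_\theta).
$$

Thus $\rho_\theta$ and $1/\rho_\theta$ are bounded in $C^1$, uniformly on $\Theta$. The norms $\|\cdot\|_\theta$ and $\|\cdot\|_*$ are then uniformly equivalent to the usual $H^1$ and $H^{-1}$ norms. This gives (a) after one integration by parts, and (b) is immediate.

Suppose that $\mathcal D_\xi\boldsymbol\psi=0$. We have

$$
\mathcal D_\xi(uv)-u\mathcal D_\xi v-v\mathcal D_\xi u=2\nabla u\cdot\Big(\sum_i\xi_ia_i\Big)\nabla v ,
$$

and the gradients of the sines and cosines span $\mathbb R^d$ at every point. Hence the second-order part of $\mathcal D_\xi$ vanishes, and then so does its first-order part. Thus $\xi=0$, and compactness of the unit sphere gives (c). Theorem 2.6 now provides $r$, $q$ and $\gamma>0$, independent of $\theta^*$, with

$$
g(\theta)\cdot(\theta^*-\theta)\ge\gamma|\theta^*-\theta|^2\qquad\text{on }\Theta. \tag{3.1}
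$$

The function $G$ is smooth in all its arguments, and the sampled chain is uniformly ergodic. Hence $g_T\to g$ in $C^1(\Theta)$ almost surely. From (3.1) and $g(\theta^*)=0$ we get $\xi\cdot J\xi\ge\gamma|\xi|^2$. So there is a closed ball about $\theta^*$ on which $-g_T$ is strongly monotone with constant $\gamma/2$ for all large $T$.

On the boundary of that ball, $g_T$ eventually points inwards by (3.1). Brouwer's theorem gives a zero $\hat\theta_T$ in the ball, and (3.1) forces $\hat\theta_T\to\theta^*$. For large $T$ we then have

$$
g_T(\theta)\cdot(\hat\theta_T-\theta)\ge\tfrac\gamma2|\hat\theta_T-\theta|^2\qquad\text{on }\Theta .
$$

Inside the ball this is strong monotonicity. Outside it follows from (3.1) by uniform convergence. In particular, the zero is unique.

Let $\ell\ge\gamma$ be a uniform Lipschitz constant for $G$ in $\theta$, and take $\eta=\gamma/(2\ell^2)$. Each step multiplies the squared distance to $\hat\theta_T$ by at most $1-\gamma^2/(4\ell^2)$. Finally, $\sqrt T\,g_T(\theta^*)\Rightarrow\mathcal N(0,V)$ by the martingale central limit theorem, and a Taylor expansion gives the limit law. ∎

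### 3.2 A dense mobility matrix in high dimension

Consider the overdamped Langevin equation on $\mathbb R^d$,

$$
\mathrm dX_s=-\Gamma\nabla U(X_s)\,\mathrm ds+\sqrt{2\Gamma}\,\mathrm dW_s. \tag{3.2}
$$

The potential $U$ is known, and all $d(d+1)/2$ entries of the symmetric matrix $\Gamma$ are unknown. The invariant measure $\mu\propto e^{-U}$ contains no information about $\Gamma$.

Assume that $U$ is smooth with bounded derivatives of every order at least two, and that $\mu$ has all moments. Let $B_0\ge2$ bound $|\nabla U(0)|$, $\int\omega^{18}\,\mathrm d\mu$, and the partial derivatives of $U$ of orders three to five.

**Corollary 3.2.** *Suppose that, for some $\beta\ge1$,*

$$
\beta^{-1}I\preceq\Gamma\preceq\beta I,\qquad -\beta I\preceq\nabla^2U\preceq\beta I,\qquad \int xx^\intercal\,\mathrm d\mu\preceq\beta I .
$$

*From $T$ independent stationary pairs, Algorithm 1 computes in $(dB_0T)^{C(\beta)}$ operations an estimate with*

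$$
\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le(dB_0)^{C(\beta)}/T .
$$

*Proof.* Let $\Theta$ be the stated matrix interval, with the Frobenius inner product. Projection onto it clips the eigenvalues. Take $\psi_l(x)=x_l$, let $\mathcal C$ be the unit ball, and let $\|\xi\|$ be the operator norm. Integration by parts gives

$$
\langle\mathcal D_\xi u,v\rangle=-\int\nabla v\cdot\xi\nabla u\,\mathrm d\mu .
$$

By (2.2) and (2.3), condition (a) holds with constant $\sqrt2\beta$.

For $f=c\cdot x$ with $|c|\le1$, we have $\|f\|^2\le\beta$. Since $\int\nabla U\nabla U^\intercal\,\mathrm d\mu=\int\nabla^2U\,\mathrm d\mu$, we also have $\|\mathcal L_\theta f\|^2\le\beta^3$ for every $\theta\in\Theta$. This gives (b).

If $c$ is a unit eigenvector of $\xi$ for an eigenvalue of largest modulus, then $|\langle\mathcal D_\xi f,f\rangle|=\|\xi\|$ and $\|f\|_{\theta^*}^2\le2\beta$. This gives (c) with constant $\sqrt{2\beta}$.

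Finally, $x\cdot b_\theta(x)\le2\beta^2|x|^2+|\nabla U(0)|^2$. Theorem 2.9 therefore applies with $\Lambda=2\beta^2$ and with $B$ polynomial in $d$, $B_0$ and $\beta$. ∎

Every coordinate may interact with every other, through both $U$ and $\Gamma$. The potential may have many wells, and no spectral gap is used. A different lag only changes $\beta$.

## 4 Variations of the algorithm

### 4.1 Operator norm fitting without identifiability

So far we have used only the first term on the right of (2.4). The second controls the Koopman operator itself, even when Assumption 2.5 fails. Define

$$
\operatorname{err}(\theta)=\sup_{|c|\le1}\|(\mathcal K_*-\mathcal K_\theta)c^\intercal\boldsymbol\psi\|^2 .
$$

For an orthonormal basis, this dominates the squared operator norm distance between the two projected Koopman operators.

**Theorem 4.1.** *Let Assumption 2.7 hold, and let the pairs be independent and stationary. Suppose that all $\mu_\theta$ equal $\mu$, that $a_\theta(x)\preceq\Lambda a_{\theta'}(x)$ for all $x$ and all $\theta,\theta'\in\Theta$, and that $\int\boldsymbol\psi\boldsymbol\psi^\intercal\,\mathrm d\mu\preceq I$.*

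*For each $0<\varepsilon\le1$ there are $r,q$ and $C=C(\Lambda,\varepsilon)$ such that Algorithm 1, with $\eta_j=T^{-1/2}$ and any starting point, uses at most $(BT)^C$ operations and satisfies*

$$
\frac1T\sum_{j=1}^T\mathbb E\operatorname{err}(\theta^{(j)})\le\frac\varepsilon2+\frac{B^C}{\sqrt T}.
$$

*In particular, a uniformly chosen iterate has expected error at most $\varepsilon$ after polynomially many steps.*

*Proof.* Fix $\theta$. Both generators are symmetric on $L^2(\mu)$. Applying the Cauchy–Schwarz inequality to their two Dirichlet forms gives

$$
|\langle\mathcal Du,v\rangle|\le2\sqrt\Lambda\,\|u\|_\theta\|v\|_{\theta^*}.
$$

Hence $\|\mathcal Du\|_*^2\le8\Lambda\|u\|_\theta^2$. Assumption 2.7 gives $\|\psi_l\|_\theta^2\le B^8$. By (2.10) and (2.11),

$$
\sum_l\|\mathcal Rv_{l,0}\|^2\le2g(\theta)\cdot(\theta^*-\theta)+32\Lambda B^9r2^{-q}. \tag{4.1}
$$

It remains to control the part removed by the filter. Let $u=(I-\chi(\mathcal K_\theta))c^\intercal\boldsymbol\psi$ with $|c|\le1$. We have $e^{-2\lambda}\le1/(1+\lambda)$ and $\|\cdot\|_\theta^2\le\Lambda\|\cdot\|_{\theta^*}^2$. The supremum formula in (2.2) and Lemma 2.3 therefore give

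$$
\|\mathcal K_*u\|^2\le\langle u,(I+H_*)^{-1}u\rangle\le\Lambda\langle u,(I+H_\theta)^{-1}u\rangle\le\frac{2\Lambda}{\log r}.
$$

The same bound holds for $\|\mathcal K_\theta u\|^2$. Together with (4.1), this shows that

$$
\operatorname{err}(\theta)\le4g(\theta)\cdot(\theta^*-\theta)+64\Lambda B^9r2^{-q}+\frac{16\Lambda}{\log r}.
$$

Take $r=\lceil e^{64\Lambda/\varepsilon}\rceil$ and the least $q$ with $2^q\ge256\Lambda B^9r/\varepsilon$. The last two terms then sum to at most $\varepsilon/2$. Also $m\le C_0(\Lambda,\varepsilon)\log B$, so Lemma 2.8 applies and (2.15) holds. Summing (2.15), with $e_j\le4B^2$, gives

$$
\frac1T\sum_{j=1}^T\mathbb E\big[g(\theta^{(j)})\cdot(\theta^*-\theta^{(j)})\big]\le\frac{2B^2+4B+\sigma^2/2}{\sqrt T}.\qquad∎
$$

On the torus, the exponent $C$ does not depend on the lag. The lag enters only through $B$.

### 4.2 Invariant dictionaries

Suppose, as in [19], that the basis functions are linearly independent and that their span is invariant under every $\mathcal L_i$. Then neither filtering nor simulation is needed. Form the matrices

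$$
M=\frac1T\sum_j\boldsymbol\psi(x_j)\boldsymbol\psi(x_j)^\intercal,\qquad
L_i=\frac1T\sum_j\mathcal L_i\boldsymbol\psi(x_j)\boldsymbol\psi(x_j)^\intercal,\qquad
\hat A=\frac1T\sum_j\boldsymbol\psi(y_j)\boldsymbol\psi(x_j)^\intercal M^{-1},
$$

assuming $M$ is invertible. We have $\mathcal K_\theta\boldsymbol\psi=A_\theta\boldsymbol\psi$, where $A_\theta=\exp\{(L_0+\sum_i\theta_iL_i)M^{-1}\}$.

The eigenvalues of $A_\theta$ lie in $(0,1]$, so $(I-A_\theta)^n$ decays geometrically and Theorem 2.2 applies to each $f=\psi_l$. With $\chi=1$ and $m=\infty$, the sample mean of (2.9) becomes

$$
g_{T,i}(\theta)=\operatorname{tr}\big\{W_\theta(\hat A-A_\theta)L_i^\intercal\big\},\qquad
W_\theta=I+(I-A_\theta)^\intercal W_\theta(I-A_\theta).
$$

The population version satisfies

$$
g(\theta)\cdot(\theta^*-\theta)\ge\frac12\sum_l\|\mathcal D_{\theta^*-\theta}\psi_l\|_*^2 .
$$

An evaluation costs one matrix exponential and one discrete Lyapunov equation, independently of $T$. This applies to the family of Proposition 2.1. It also applies to the scalar Ornstein–Uhlenbeck model, parametrised by the coefficients of its generator, with basis $1,x,x^2$.

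### 4.3 Unknown potential and diffusion matrix

Every reversible generator has the form $e^U\operatorname{div}(e^{-U}a\nabla)$. If both $U_\zeta=\sum_i\zeta_iu_i$ and $a_\theta$ are unknown, it is affine in $\theta$ for each fixed $\zeta$, but not jointly affine.

On the torus the two parameters can be estimated in turn. Suppose that the $u_i$ are smooth with linearly independent gradients, and that $\zeta$ lies in a bounded set. The score matching equations [11],

$$
\sum_{j=1}^T\big(\nabla u_i\cdot\nabla U_\zeta-\operatorname{tr}\nabla^2u_i\big)(x_j)=0\qquad\text{for all }i,
$$

are linear in $\zeta$. Their solution $\hat\zeta_T$ is strongly consistent, by integration by parts and the ergodic theorem.

Since $G$ is smooth in $\zeta$, the function $g_T$ computed with $\hat\zeta_T$ still converges to $g$ in $C^1(\Theta)$. The proofs of uniqueness, consistency and global convergence in Corollary 3.1 therefore apply unchanged.

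## 5 Discussion and Conclusion

Distances between Koopman operators can have spurious minima, even for reversible linear equations in the plane. Nevertheless, snapshot pairs determine a direction towards the true generator from any reversible guess. That direction can be computed from the dynamics of the guess, without approximating eigenfunctions or transition densities of the unknown system. This is why the method remains polynomial in high dimension.

The results have several limitations.

- **Size of the exponents.** The proof of Theorem 2.9 gives $C=\exp(O(\Lambda^6))$. The theorem establishes polynomial complexity, but these choices of $r$ and $q$ are not practical, and we have run no numerical experiments.
- **Sampling.** The high-dimensional results use independent stationary pairs. Single trajectories are treated only for a fixed model.
- **Efficiency.** The estimator has the parametric rate, but we do not claim that it attains the variance of maximum likelihood.

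Reversibility cannot simply be omitted. On the circle, the generators $\partial_x^2$ and $\partial_x^2+2\pi\partial_x$ have the same Koopman operator at lag one, so no method can distinguish them. The proof of Theorem 2.2 relies on reversibility at two main points: the expansion (2.6) for the guess, and the symmetry in (2.8) for the truth. It would be useful to know how much circulation these two steps can tolerate.
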